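\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\xh}{\hat{x}}
\newcommand{\zh}{\hat{z}}
\newcommand{\Dopt}{\Delta^{*}}
\newcommand{\Dlazy}{\Delta_{\mathrm{lazy}}}
\newcommand{\Ddec}{\Delta_{\mathrm{dec}}}

\begin{document}

\title{Timely Processing Without a Barrier: Sharp Limits for Non-Preemptive Per-Source Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a decision process that reads several sources from a shared memory, using one non-preemptive worker per source. Job durations are independent, and identically distributed at each worker. Results are fused instantly, and a decision is as old as its oldest input. We prove that every scheduling policy has average age of information at least $\sqrt{\E[T^2]}$, where $T$ is the longest of one job from each worker. It follows that the lazy sampling policy of Ramani, Seskar and Yates, which computes in synchronized rounds, is within a factor $3/2$ of optimal when reads return fresh data. It is within $5/2$ for any stationary memory that is independent of the job durations. We construct systems with a growing number of sources that approach the lower bound and both constants. With fresh reads, the largest possible gain from asynchrony \emph{decreases} as $T$ becomes more variable.
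\end{abstract}

\section{Introduction}
An edge server that watches a street through several cameras runs a detector on each video feed and merges the detections into one picture of the scene. This picture is only as current as its oldest part. The server can organize its work in two ways:
\begin{enumerate}
\item in rounds, where it reads all feeds together, waits at a barrier for every detector, and issues one decision; or
\item asynchronously, where each detector reads on its own schedule and the latest results are merged as they arrive.
\end{enumerate}

The first design is an instance of the decision process (DP) of Ramani, Seskar and Yates~\cite{RSY23}. They derive its average age of information (AoI)~\cite{KYG12} and show that a \emph{lazy} DP, which idles after a short computation, can offset high variance in the computation time. Their DP finishes one computation before it reads any source again. When the work divides by source, this leaves every worker waiting for the slowest one, and the loss in throughput can be arbitrarily large. One might expect a similar loss in timeliness.

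\textbf{Considered Problem: }
How far can the average age in~\cite{RSY23} be reduced by removing the barrier? We give each source a non-preemptive worker with its own independent sequence of i.i.d.\ job durations, and we take fusion to be instantaneous. A central scheduler may start the workers separately, using the ages in the memory and the progress of all jobs. Over all numbers of sources and all duration distributions, the supremum of the gain is exactly $3/2$ when reads return fresh data. It is exactly $5/2$ when the memory follows an arbitrary stationary process independent of the durations.

\textbf{Related Work: }
For one source that generates updates at will, the optimal waiting rule is due to Yates~\cite{Yates15} and Sun et al.~\cite{Sun17}. The analysis in~\cite{RSY23} combines this rule with the renewal sampling model of~\cite{Yates20}. Later work treats an age-aware reader of one source that pays for each read~\cite{RSY24}, and series and parallel servers for multi-step processing~\cite{RSY24b}.

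Waiting for the slowest of many servers is analyzed for multicast in~\cite{ZSY17} and for distributed computation in~\cite{BU19}. These papers evaluate and tune given round-based schemes. When parallel servers carry the same source, the age is a minimum over the servers~\cite{Fidler23}, whereas here it is a maximum. Multiple flows that share interchangeable servers are scheduled in~\cite{SUK18}, and the composition of ages through a fusion rule is studied in~\cite{Baeza26}. Near-optimality of synchronous methods has also been shown for a different objective, the running time of stochastic gradient descent~\cite{BT26}.

The single-server optimum of~\cite{Yates15,Sun17}, applied to the slowest job, is not a lower bound in our system, as our examples show. We know of no earlier sharp bound that covers adaptive scheduling of dedicated workers under the maximum age.

\section{System Overview}\label{sec:model}

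\subsection{Source updates in the memory}
There are $n$ sources. The source $i$ update in the memory has age $x_i(t)\ge0$, and its time stamp $t-x_i(t)$ is nondecreasing and right-continuous. We assume that $(x_1(t),\dots,x_n(t))$ is stationary and that the max-age $\xh(t)=\max_i x_i(t)$ has finite mean $\E[\xh]$.

Two cases are of special interest. In a \emph{fresh memory}, $x_i(t)\equiv0$. In the \emph{Poisson memory} of~\cite{RSY23}, taken here with $n$ sources, fresh updates arrive as independent Poisson processes at a single writer. The writer has exponential $(\mu)$ write times and discards updates that find it busy.

\subsection{Computing decision updates}
Worker $i$ runs one job at a time, without preemption. A job reads source $i$ when it starts. When it ends, its result replaces the previous result of that worker and carries the time stamp that was read. The durations at worker $i$ are i.i.d.\ copies of $T_i\ge0$, independent of the other workers and of the memory.

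The latest results of the $n$ workers are fused and delivered in negligible time. Thus the age $\zh(t)$ at the monitor is the largest of their ages. At time $0$, the workers are idle and hold results for the current contents of the memory. Note that $\zh(t)\ge\xh(t)$.

With $T_1,\dots,T_n$ independent, a round takes time
\begin{equation}
T=\max(T_1,\dots,T_n).
\end{equation}
We assume $0<\E[T^2]<\infty$ and write
\begin{equation}
m=\E[T],\quad \sigma^2=\Var[T],\quad a=\sqrt{\E[T^2]}.
\end{equation}

We number the jobs in the order in which they start. A \emph{policy} chooses the worker and the start time of job $k$ as a function of the durations of jobs $1,\dots,k-1$, the entire trajectory of the memory, and independent randomization. Only finitely many jobs may start in a bounded interval. The optimal average age is
\begin{equation}
\Dopt=\inf_{\text{policies}}\ \liminf_{H\to\infty}\frac1H\int_0^H\E[\zh(t)]\,dt.
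\end{equation}

\textit{Remark 1: }This class contains every causal scheduler. It also lets the scheduler foresee all source updates and learn the duration of a job as soon as the job starts. Our lower bound allows this extra knowledge, and our constructions do not use it.

\subsection{Lazy sampling}
The DP of~\cite{RSY23} reads all sources together, delivers one decision after time $T$, and then waits for time $(\beta-T)^+$. With $Y=\max(\beta,T)$, its average age is
\begin{equation}\label{eq:rsy}
\E[\xh]+\frac{\E[Y^2]}{2\E[Y]}+\E[T].
\end{equation}
This is proved in~\cite{RSY23} for continuous $T$. For general $T$ and $\beta>0$, it is the one-worker case of Theorem~\ref{thm:dec} below.

The best threshold~\cite{Yates15,Sun17} is the unique positive root $\beta^*$ of
\begin{equation}\label{eq:root}
\E\big[((T-\beta)^+)^2\big]=\beta^2.
\end{equation}
Indeed, every $Y\ge T$ satisfies
\begin{equation}\label{eq:anyY}
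\E[Y^2]-2\beta^*\E[Y]=\E[(Y-\beta^*)^2]-(\beta^*)^2\ge0,
\end{equation}
with equality for $Y=\max(\beta^*,T)$. The best lazy sampling policy therefore has average age
\begin{equation}\label{eq:lazy}
\Dlazy=\E[\xh]+m+\beta^*.
\end{equation}

\subsection{Paper Overview and Contributions}
Our analysis of this model has two parts. Section~\ref{sec:lower} shows that $\Dopt\ge a$ and deduces a bound on $\Dlazy/\Dopt$ that depends only on the coefficient of variation $\sigma/m$.

Section~\ref{sec:upper} finds the average age when each worker is lazy on its own. We use this formula to construct systems, with $n\to\infty$, that attain the fresh-memory bounds at every limiting value of $\sigma/m$. We also approach the factor $5/2$ in the Poisson memory, with identical sources and identical workers.

\section{Age of decision updates under any policy}\label{sec:lower}

\subsection{A Lower Bound on the Average Age}
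Refreshing all inputs takes at least one job from each worker, which suggests the bound $\Dopt\ge m$. This bound ignores the variance, and $\Dlazy/m$ can be arbitrarily large even in a fresh memory. Our main result replaces the mean of $T$ by its root mean square.

\begin{theorem}\label{thm:lower}
In the system of Section~\ref{sec:model}, for any number of workers and any duration distributions,
\begin{equation}
\Dopt\ge\max\Big(\E[\xh],\ \sqrt{\E[T^2]}\Big).
\end{equation}
\end{theorem}

The proof is given in the Appendix. It divides time into epochs, in each of which every worker starts and completes a job. An epoch of length $L$ contributes a triangle of area $L^2/2$ to the area under the age curve. It also contributes an \emph{overhang}, due to data from that epoch that are still unprocessed when the epoch ends.

The difficulty is that an adaptive scheduler can shrink the overhang by ending the epoch just after a run of short jobs. We show that the expected overhang is nevertheless at least $(a^2-\E[(L-a)^2])/2$. The two contributions then sum to at least $a\E[L]$.

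\subsection{The Gain over Lazy Sampling}
For $c\ge0$, define
\begin{equation}
\Gamma(c)=\begin{cases}
\dfrac{3+c^2}{2\sqrt{1+c^2}}, & 0\le c\le1,\\[3mm]
\dfrac{1+c}{\sqrt{1+c^2}}, & c\ge1.
\end{cases}
\end{equation}
This function decreases from $\Gamma(0)=3/2$, through $\Gamma(1)=\sqrt2$, to the limit $1$.

\begin{theorem}\label{thm:ratio}
In the system of Section~\ref{sec:model}, let $c=\sigma/m$.
\begin{enumerate}
\item[(a)] With a fresh memory,
\[
\Dlazy\le\Gamma(c)\,\Dopt\le\tfrac32\Dopt.
\]
\item[(b)] With any stationary memory,
\[
\Dlazy\le(1+\Gamma(c))\,\Dopt\le\tfrac52\Dopt.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Taking $Y=T$ in \eqref{eq:anyY} gives $\beta^*\le m(1+c^2)/2$. If $c\ge1$, then
\[
\E[((T-\sigma)^+)^2]\le\E[((T-m)^+)^2]\le\sigma^2,
\]
so \eqref{eq:root} gives $\beta^*\le\sigma=mc$. Since $a=m\sqrt{1+c^2}$, we have $m+\beta^*\le\Gamma(c)a$ for every $c$. Both claims now follow from \eqref{eq:lazy} and Theorem~\ref{thm:lower}.
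\end{proof}

\textit{Remark 2: }The factors $3/2$ and $5/2$ remain valid if fusion takes a constant time $d$. The optimal age then rises by at least $d$. By Minkowski's inequality, replacing $T$ with $T+d$ raises the root of \eqref{eq:root} by at most $d/2$. Hence $\Dlazy$ rises by at most $3d/2$.

\section{Age of decision updates with decoupled workers}\label{sec:upper}

\subsection{Average Age at the Monitor}
In a \emph{decoupled} policy, worker $i$ has a threshold $b_i>0$ and ignores both the other workers and the ages in the memory. Its reads form a renewal process with intervals $Y_i=\max(b_i,T_i)$. Let $Z_i$ have the equilibrium density
\begin{equation}\label{eq:equil}
f_{Z_i}(y)=\Prob[Y_i>y]/\E[Y_i],\qquad y\ge0.
\end{equation}
The first read is delayed by a copy of $Z_i$, which makes the renewal process stationary.

Let $V_i$ be the first time $t\ge0$ at which the memory holds a source $i$ update stamped $0$ or later. Then $V_i>y$ if and only if $x_i(y)>y$. By stationarity,
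\begin{equation}\label{eq:V}
\E\big[\max_i V_i\big]=\E[\xh].
\end{equation}
The next formula extends the renewal sampling argument of~\cite{Yates20,RSY23} to several workers.

\begin{theorem}\label{thm:dec}
In the system of Section~\ref{sec:model}, a decoupled policy has average age
\begin{equation}\label{eq:dec}
\Ddec=\E\Big[\max_i\,(V_i+Z_i+T_i)\Big],
\end{equation}
where the vector $(V_1,\dots,V_n)$ and the variables $Z_1,\dots,Z_n,T_1,\dots,T_n$ are independent.
\end{theorem}
\begin{proof}
For $s>0$, let $X(s)$ be the time from $s$ until every worker holds a result stamped $s$ or later. Worker $i$ must wait for such an update to enter the memory, then for its own next read, and then for that job to end. The memory and the renewal processes are stationary and independent, and the duration of a job is independent of its start time. Hence $X(s)$ is distributed as $X=\max_i(V_i+Z_i+T_i)$.

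For $0\le y<t$, we have $\zh(t)>y$ exactly when $X(t-y)>y$. Thus $\E[\min(\zh(t),t)]=\E[\min(X,t)]$, which tends to $\E[X]$. Also $(\zh(t)-t)^+\le\xh(0)$ and $\Prob[\zh(t)>t]\le\Prob[X>t/2]\to0$. Dominated convergence gives $\E[\zh(t)]\to\E[X]$.
\end{proof}

Formula \eqref{eq:rsy} adds the worst memory age to the worst job duration. In \eqref{eq:dec}, two delays add only when they belong to the same source. Decoupling also has a cost, since the reads are no longer aligned. This cost is bounded.

\begin{corollary}\label{cor:dec}
With $b_i=a$ for all $i$, we have $\Ddec\le\E[\xh]+2a$. Hence $\Ddec\le2\Dopt$ with a fresh memory, and $\Ddec\le3\Dopt$ with any stationary memory.
\end{corollary}
\begin{proof}
We use H\'ajek's projection~\cite{Hajek68}. The variables $\E[T\,|\,T_i]-m$ are projections of $T-m$ onto mutually orthogonal subspaces, so their second moments sum to at most $\sigma^2$. Since $\E[T\,|\,T_i]\ge T_i$ and $a\ge m$, \eqref{eq:equil} gives
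\[
\sum_i\E[(Z_i-a)^+]\le\sum_i\frac{\E[((T_i-m)^+)^2]}{2a}\le\frac{\sigma^2}{2a}.
\]
By \eqref{eq:V} and \eqref{eq:dec},
\[
\Ddec-\E[\xh]\le m+a+\frac{\sigma^2}{2a}=2a-\frac{(a-m)^2}{2a}.
\]
The remaining claims follow from Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Systems that Approach the Bounds}

\begin{theorem}\label{thm:tight}
\mbox{}
\begin{enumerate}
\item[(a)] For every $c\ge0$, there is a sequence of systems with a fresh memory and a growing number of workers such that $\E[T]\to1$, $\Var[T]\to c^2$,
\[
\Dopt\to\sqrt{1+c^2},\qquad \Dlazy/\Dopt\to\Gamma(c).
\]
\item[(b)] There is a sequence of systems with a Poisson memory, $n\to\infty$ identical sources, and identical workers such that $\Dlazy/\Dopt\to5/2$.
\end{enumerate}
In both cases, a decoupled policy is asymptotically optimal.
\end{theorem}

Both constructions use many workers that are rarely slow. Almost every round contains a slow job, but a worker that runs on its own is seldom slow twice in a row.

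\begin{proof}
Take $n$ large and $p=(\ln n)/n$. For $1\le i\le n$, let $T_i=1$ with probability $p$ and $T_i=0$ otherwise. Then $\max_{i\le n}T_i=1$ with probability at least $1-1/n$. Give these workers a common threshold $b<1$. By \eqref{eq:equil}, $Z_i\le1$ and $\Prob[Z_i>b]\le p/b$. Let $J$ be the number of these workers with both $Z_i>b$ and $T_i=1$. Then
\begin{equation}\label{eq:J}
\max_{1\le i\le n}(Z_i+T_i)\le1+b+J,\qquad \E[J]\le\frac{np^2}{b}.
\end{equation}

\emph{(a)} Set $b=p\sqrt n$ and $\alpha=\sqrt{1+c^2}$. Add a source and a worker, numbered $0$, with threshold $\alpha$. Let $T_0=n$ with probability $c^2/n^2$ and $T_0=0$ otherwise. Then $\E[T]\to1$ and $\E[T^2]\to\alpha^2$.

The density of $Z_0$ is at most $1/\alpha$ on $[0,\alpha)$, at most $c^2/(n^2\alpha)$ on $[\alpha,n]$, and zero beyond $n$. Hence
\[
\E[\max(1,Z_0)]\le\frac{\alpha^2+1}{2\alpha}+\frac{c^2}{2\alpha}=\alpha.
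\]
It follows from \eqref{eq:dec} and \eqref{eq:J} that
\begin{equation}\label{eq:finite}
\Dopt\le\Ddec\le\alpha+\frac{c^2}{n}+\frac{2\ln n}{\sqrt n}.
\end{equation}
With Theorem~\ref{thm:lower}, this gives $\Dopt\to\alpha$.

For fixed $\beta>0$, the left side of \eqref{eq:root} tends to $((1-\beta)^+)^2+c^2$. By monotonicity, $\beta^*$ tends to the root of the limiting equation. This root is $(1+c^2)/2$ for $c\le1$ and $c$ for $c\ge1$. Thus \eqref{eq:lazy} gives $\Dlazy\to\alpha\Gamma(c)$.

\emph{(b)} Use only workers $1,\dots,n$, now with $b=1/\ln n$. Each source has rate $\lambda=\ln n$, and the writer has rate $\mu=n^3$.

Write $V_i=I_i+G_i$, where $I_i$ and $G_i$ are the idle and busy times of the writer in $[0,V_i]$. On a clock that runs only while the writer is idle, the admitted updates form independent Poisson processes of rate $\lambda$. So the $I_i$ are i.i.d.\ exponential $(\lambda)$. The time $G_i$ consists of at most one residual write and a geometric number of new writes with mean $n$. Therefore
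\[
\E\big[\max_i G_i\big]\le n(n+1)/\mu\le2/n.
\]

By \eqref{eq:V}, $\E[\xh]\ge\lambda^{-1}\sum_{k\le n}1/k\ge1$. As in part (a) with $c=0$, we have $m+\beta^*\to3/2$. Thus $\liminf\Dlazy\ge5/2$.

Next, let $S=\{i: T_i=1\text{ or }Z_i>b\}$. This set is independent of the memory, and $\E|S|\le np(1+1/b)=\ln n+\ln^2n$. Taking an empty maximum to be zero, Jensen's inequality gives
\[
\E\Big[\max_{i\in S}I_i\Big]\le\frac{1+\ln(1+\E|S|)}{\ln n}\to0.
\]
For $i\in S$ we use \eqref{eq:J}, and for $i\notin S$ we have $Z_i+T_i\le b$. Together these show that
\begin{multline*}
\max_i(V_i+Z_i+T_i)\le1+b+J+\max_iG_i\\
+\max_{i\in S}I_i+\sum_i(I_i-1)^+.
\end{multline*}
Here $\E[J]\le(\ln^3n)/n$, and the last sum has mean $ne^{-\lambda}/\lambda=1/\ln n$. Hence $\limsup\Ddec\le1$. Since $\Dopt\ge\E[\xh]\ge1$, we obtain $\Dopt\to1$. Theorem~\ref{thm:ratio}(b) completes the proof.
\end{proof}

\textit{Remark 3: }Discrete durations are used only for convenience. Adding an independent uniform $[0,\delta]$ amount to each duration changes \eqref{eq:lazy} and \eqref{eq:dec} by amounts that vanish as $\delta\to0$. Thus continuous durations, as assumed in~\cite{RSY23}, give the same limits.

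\section{Numerical Evaluation}
Table~\ref{tab:gamma} lists the largest gain from removing the barrier in a fresh memory. The gain is greatest when the round time $T$ is nearly constant. When $T$ is highly variable, which is the regime that motivates lazy sampling in~\cite{RSY23}, little can be gained. A very long job keeps the decision stale no matter what the other workers do in the meantime.

\begin{table}[t]
\centering
\caption{Largest gain over lazy sampling with a fresh memory}
\label{tab:gamma}
\begin{tabular}{lcccccc}
\toprule
$c=\sigma/m$ & 0 & 0.5 & 1 & 2 & 5 & 10\\
\midrule
$\Gamma(c)$ & 1.500 & 1.453 & 1.414 & 1.342 & 1.177 & 1.095\\
\bottomrule
\end{tabular}
\end{table}

For two workers with $\exp(1)$ durations and a fresh memory, $m=3/2$ and $\E[T^2]=7/2$. Equation \eqref{eq:root} becomes $4e^{-\beta}-e^{-2\beta}/2=\beta^2$, so $\beta^*\approx1.119$ and $\Dlazy\approx2.619$. By Theorem~\ref{thm:lower}, no policy achieves an average age below $\sqrt{7/2}\approx1.871$.

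Our constructions need many sources to come close to the limits. For $c=0$, \eqref{eq:lazy} and \eqref{eq:finite} guarantee a gain of $1.26$ at $n=10^4$ and $1.45$ at $n=10^6$.

\section{Conclusion}
We studied a decision process with one non-preemptive worker per source, independent i.i.d.\ job durations, and instantaneous fusion. No policy has an average age below the root mean square of the slowest job. As a result, asynchronous scheduling improves on lazy sampling by a factor of at most $3/2$ with a fresh memory, and at most $5/2$ with an independent stationary memory. Neither constant can be reduced.

The sharpness of these constants is asymptotic in the number of sources. We have not determined the best constants for a fixed $n\ge2$, nor the best constants in Corollary~\ref{cor:dec} when the thresholds are optimized. Preemption, random fusion times, and workers shared between sources lie outside our model.

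\begin{thebibliography}{99}
\bibitem{RSY23} V.~Ramani, I.~Seskar, and R.~D. Yates, ``Timely processing of updates from multiple sources,'' arXiv:2306.14677, 2023.
\bibitem{KYG12} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{Yates15} R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{Sun17} Y.~Sun, E.~Uysal-Biyikoglu, R.~D. Yates, C.~E. Koksal, and N.~B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.
\bibitem{Yates20} R.~D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020.
\bibitem{RSY24} V.~Ramani, I.~Seskar, and R.~D. Yates, ``Efficient and timely memory access,'' arXiv:2404.14596, 2024.
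\bibitem{RSY24b} V.~Ramani, I.~Seskar, and R.~D. Yates, ``Timely and energy-efficient multi-step update processing,'' arXiv:2411.19854, 2024.
\bibitem{ZSY17} J.~Zhong, E.~Soljanin, and R.~D. Yates, ``Status updates through multicast networks,'' arXiv:1709.02427, 2017.
\bibitem{BU19} B.~Buyukates and S.~Ulukus, ``Timely distributed computation with stragglers,'' arXiv:1910.03564, 2019.
\bibitem{Fidler23} M.~Fidler, J.~Champati, J.~Widmer, and M.~Noroozi, ``Statistical age-of-information bounds for parallel systems: When do independent channels make a difference?'' arXiv:2303.14035, 2023.
\bibitem{SUK18} Y.~Sun, E.~Uysal-Biyikoglu, and S.~Kompella, ``Age-optimal updates of multiple information flows,'' arXiv:1801.02394, 2018.
\bibitem{Baeza26} V.~Monzon Baeza, ``Decision age: Information freshness under fusion rules in multi-sensor command and control,'' arXiv:2611.26512, 2026.
\bibitem{BT26} G.~Begunov and A.~Tyurin, ``Do we need asynchronous SGD? On the near-optimality of synchronous methods,'' arXiv:2602.03802, 2026.
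\bibitem{Hajek68} J.~H\'ajek, ``Asymptotic normality of simple linear rank statistics under alternatives,'' \emph{Ann. Math. Statist.}, vol.~39, 1968.
\end{thebibliography}

\appendix
We prove Theorem~\ref{thm:lower} after two lemmas. For now, suppose that every worker starts jobs at arbitrarily late times.

Let $\mathcal G_k$ be the $\sigma$-field generated by the memory trajectory, the randomization, and the first $k$ durations. The number $K(s)$ of jobs that start strictly before time $s$ is a stopping time for $(\mathcal G_k)$, because the start time of job $k+1$ is $\mathcal G_k$-measurable. Put $\mathcal F_s=\mathcal G_{K(s)}$.

For $s\ge0$, consider the first job of each worker that starts at or after $s$. We define
\begin{itemize}
\item $M(s)$, the longest duration among these $n$ jobs;
\item $D(s)$, the time by which all of them have ended;
\item $R(s)$, the longest remaining time at $s$ of a job that started before $s$, or $0$ if none is running.
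\end{itemize}
The function $D$ is nondecreasing, and $R(s)$ is $\mathcal F_s$-measurable. Since jobs are not preempted,
\begin{equation}\label{eq:D}
D(s)\ge s+\max(R(s),M(s)).
\end{equation}

\begin{lemma}\label{lem:fresh}
For each fixed $s$, $M(s)$ is distributed as $T$ and is independent of $\mathcal F_s$.
\end{lemma}
\begin{proof}
Let $k_i$ be the index, and $\xi_i$ the duration, of the first job of worker $i$ that starts at or after $s$. The $k_i$ are distinct, they exceed $K(s)$, and $\{k_i=k\}\in\mathcal G_{k-1}$. Take bounded functions $f_i\ge0$ with $\E[f_i(T_i)]=1$. Then $\prod_{i:k_i\le k}f_i(\xi_i)$ is a bounded martingale in $k$ that equals $1$ at $k=K(s)$. Optional stopping gives $\E[\prod_if_i(\xi_i)\,|\,\mathcal F_s]=1$. Hence, given $\mathcal F_s$, the $\xi_i$ are independent and distributed as the $T_i$.
\end{proof}

\begin{lemma}\label{lem:epoch}
Suppose that the durations and $D(s)-s$ are bounded by a constant. Fix $\theta\ge0$. Let $L$ be a bounded random variable with $\theta+L\ge D(\theta)$ and $\{L>s\}\in\mathcal F_{\theta+s}$ for all $s\ge0$. Define the overhang
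\[
C=\int_0^L\big(D(\theta+s)-\theta-L\big)^+ds.
\]
Then $\E[L^2/2+C\,|\,\mathcal F_\theta]\ge a\E[L\,|\,\mathcal F_\theta]$.
\end{lemma}
\begin{proof}
Shift time so that $\theta=0$, and condition all expectations on $\mathcal F_\theta$. For $r\ge0$, let $\psi(r)=\E[\max(r,T)]$. This function is continuous and nondecreasing, with $\psi(0)=m\le a$ and $\psi(r)\ge r$. For every real $s$, define
\begin{align*}
r(s)&=\min\{r\ge0:\psi(r)\ge a-s\},\\
w(s)&=a-s-r(s).
\end{align*}
Then $\psi(r(s))=\max(a-s,m)$. We also define
\begin{align*}
N(s)&=\begin{cases}\max(R(s),M(s)),&s\ge0,\\ M(0),&s<0,\end{cases}\\
Q(t)&=\big(\psi(R(t))-a+t\big)^+,\qquad t\ge0.
\end{align*}
We bound the integral of $(N(s)-r(s))^+$ on each sample path and then compute its mean. The same term $\int_0^LQ$ appears both times and cancels.

\emph{Step 1: a sample path bound.}
Fix $s<L$ with $N(s)>r(s)$. Some job runs throughout an interval $(u,u+N(s))$ and ends at its right endpoint, where $u\ge s^+$ and $u+N(s)\le D(s^+)$. Indeed, if $N(s)=M(s^+)$, let $u$ be the start time of the job that attains $M(s^+)$. Otherwise $N(s)=R(s)$, and we take $u=s$ and use \eqref{eq:D}.

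It follows that $R(t)>r(s)$ on a subinterval of $(s^+,D(s^+))$ of length $N(s)-r(s)$. At most $(D(s^+)-L)^+$ of this length lies beyond $L$. Thus, for all $s<L$,
\begin{multline}\label{eq:path}
(N(s)-r(s))^+\le\int_{s^+}^L\mathbf 1\{R(t)>r(s)\}\,dt\\
+(D(s^+)-L)^+.
\end{multline}
The last term vanishes for $s<0$, because $D(0)\le L$.

Now fix $t\in(0,L)$. If $s<t$ and $R(t)>r(s)$, then $\psi(R(t))\ge a-s$. So $s$ lies in the interval $[a-\psi(R(t)),t)$, whose length is $Q(t)$. Integrating \eqref{eq:path} over $s<L$ and exchanging the order of integration yields
\begin{equation}\label{eq:step1}
\int_{-\infty}^L(N(s)-r(s))^+ds\le\int_0^LQ(t)\,dt+C.
\end{equation}

\emph{Step 2: taking expectations.}
For $s\ge0$, Lemma~\ref{lem:fresh} gives
\begin{align*}
\E[(N(s)-r(s))^+\,|\,\mathcal F_s]
&=\psi\big(\max(R(s),r(s))\big)-r(s)\\
&=\max\big(\psi(R(s)),a-s\big)-r(s)\\
&=Q(s)+w(s).
\end{align*}
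For $s<0$ we have $a-s>m$, and therefore
\[
\E[(N(s)-r(s))^+]=\psi(r(s))-r(s)=w(s).
\]
Since $\{L>s\}\in\mathcal F_s$ for $s\ge0$, the left side of \eqref{eq:step1} has mean
\[
\E\int_0^LQ(s)\,ds+\E\int_{-\infty}^Lw(s)\,ds.
\]
The first term is finite, as $L$ and $R$ are bounded. Cancelling it in \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\E[C]\ge\E\int_{-\infty}^Lw(s)\,ds.
\end{equation}

\emph{Step 3: evaluating the integral.}
For $s\le a$, $w(s)$ is the length of the set $\{r\ge0: r\le a-s\le\psi(r)\}$. Hence
\[
\int_{-\infty}^aw(s)\,ds=\int_0^\infty(\psi(r)-r)\,dr=\frac{\E[T^2]}2=\frac{a^2}2,
\]
where we used $\psi(r)-r=\E[(T-r)^+]$. Moreover, $w(s)\le a-s$ for all $s$, with equality for $s\ge a$. So, whether $L\le a$ or $L>a$,
\[
\int_{-\infty}^Lw(s)\,ds\ge\frac{a^2}2-\frac{(L-a)^2}2=aL-\frac{L^2}2.
\]
Substituting this in \eqref{eq:step2} proves the lemma.
\end{proof}

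\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound $\Dopt\ge\E[\xh]$ follows from $\zh(t)\ge\xh(t)$. For the other bound, fix a policy, a horizon $H$, and a truncation level $B>0$. Let $a_B^2=\E[\min(T,B)^2]$, fix $0<\epsilon<a_B$, and let $A=\int_0^H\zh(t)\,dt$.

\emph{Step 1: a bounded schedule.}
Keep the start times of the jobs that start before $H$ and discard all later jobs. Start a new job at every worker at each of the times $H+B,H+2B,\dots$. Finally, cut every duration to at most $B$.

Below, $D$, $M$ and $R$ refer to this modified schedule, while $\zh$ and $A$ refer to the original policy. We let $\mathcal G_k$ retain the uncut durations. Both lemmas then apply, with $\min(T,B)$ in place of $T$ and $a_B$ in place of $a$. Note that
\begin{equation}\label{eq:cap}
D(s)\le\max(s,H)+2B.
\end{equation}

\emph{Step 2: comparison with the age.}
Suppose that $0<s\le t<H$ and $\zh(t)\le t-s$. Then, by time $t$, every worker has completed a job that started at or after $s$. The modification keeps these jobs and can only shorten them, so $D(s)\le t$. Hence the set $\{s\in(0,t]:D(s)>t\}$ has length at most $\zh(t)$. Integrating over $t$ gives
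\begin{equation}\label{eq:area}
\int_0^H\big(\min(D(s),H)-s\big)\,ds\le A.
\end{equation}

Since $D$ is nondecreasing, $\{s\in(0,H):D(s)>H\}$ is empty or an interval ending at $H$. By \eqref{eq:area}, its length is at most $\sqrt{2A}$. With $H'=H+2B+\epsilon$, \eqref{eq:cap} and \eqref{eq:area} imply
\begin{equation}\label{eq:upper}
\int_0^{H'}\!(D(s)-s)\,ds\le A+2B\sqrt{2A}+2B(2B+\epsilon).
\end{equation}

\emph{Step 3: epochs.}
Let $\theta_0=0$, and let $\theta_{k+1}$ be the smallest multiple of $\epsilon$ strictly greater than $D(\theta_k)$. For fixed $\theta$ and $t$, the event $\{D(\theta)<t\}$ belongs to $\mathcal F_t$. Thus, for each multiple $\theta$ of $\epsilon$, the event that an epoch starts at $\theta$ belongs to $\mathcal F_\theta$. For the same reason, the length $L$ of an epoch started at $\theta$ satisfies the hypotheses of Lemma~\ref{lem:epoch}.

For $s\in[\theta_k,\theta_{k+1})$ we have $D(s)\ge D(\theta_k)\ge\theta_{k+1}-\epsilon$, and so
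\[
D(s)-s\ge(\theta_{k+1}-s)+(D(s)-\theta_{k+1})^+-\epsilon.
\]
The integral of $D(s)-s$ over the epoch is therefore at least $L^2/2+C-\epsilon L$. By Lemma~\ref{lem:epoch}, its conditional mean is at least $(a_B-\epsilon)\E[L\,|\,\mathcal F_\theta]$.

We sum this bound over the finitely many multiples $\theta<H$ of $\epsilon$, each on the event that an epoch starts there. These epochs cover $[0,H)$, and by \eqref{eq:cap} they end no later than $H'$. Hence \eqref{eq:upper} and Jensen's inequality give
\[
(a_B-\epsilon)H\le\E[A]+2B\sqrt{2\E[A]}+2B(2B+\epsilon).
\]
It follows that $\liminf_{H\to\infty}\E[A]/H\ge a_B-\epsilon$. Letting $\epsilon\to0$ and then $B\to\infty$ yields $\Dopt\ge a$.
\end{proof}

\end{document}
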